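# A Short Proof of the Almost Sure Regret Bound for Certainty Equivalence Control of Markov Jump Systems, with Two Corrections

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit the $\mathcal O(\sqrt T\log T)$ almost sure regret bound stated by Sayedana, Afshari, Caines, and Mahajan for certainty equivalence control of an unknown Markov jump linear system (MJLS). We show that the statement is false as printed, for two independent reasons. We then prove it, for the same algorithm, regret, and rate, after two corrections: the gains must be stabilizing uniformly over the episodes, and the noise must have a finite moment of order $8/3$. Neither hypothesis can be dropped, and the exponent $8/3$ is sharp. The proof is short and rests on one moment bound for the least squares error.**

## I. Introduction

A certainty equivalence controller estimates the unknown dynamics and applies the feedback that is optimal for the estimate. For linear quadratic regulators, randomized versions of this rule achieve regret of order $\sqrt T$ up to logarithms. This is shown with high probability in [6], in probability in [7], and almost surely in [3], [8]. The analysis in [3] assumes more than four noise moments, while [7], [8] fall back on a known stabilizing gain when needed.

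For MJLS, the sensitivity of the optimal gain is studied in [5], and a high probability regret bound is proved in [4]. Our subject is the main result of [1], its Theorem 4. It asserts that the regret, averaged over the switching sequence, is almost surely $\mathcal O(\sqrt T\log T)$ on the set of noise paths for which all the gains are stabilizing.

The argument in [1] combines the pathwise stability and covariance results of [2], the least squares theorem of Lai and Wei [9], and almost sure bounds for weighted martingale sums. It leaves two points open. Its constants depend on the switching sequence, over which they are then integrated. Also, the terminal term of its regret decomposition is not estimated. Each point leads to a counterexample, so the theorem cannot be proved verbatim.

### A. Contributions

- We give a complete proof of the corrected theorem (Theorem 2). The idea is that mean square stability implies $L^p$ stability for some $p>2$. The estimation error in an episode of length $N$ is then $\mathcal O(N^{-1/4})$ in $L^p$, after truncation at one. Since $\sum_k k^{-p/2}<\infty$, this one estimate handles both the almost sure statement and the average over the modes.
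- The proof needs no pathwise stability theorem, no least squares consistency theorem, and no self-normalized or small-ball inequality. Its strongest probabilistic tool is Burkholder's inequality. No result of [1] or [2] is used.
- We show that the printed statement allows exponentially large regret with Gaussian noise (Proposition 1). We also show that, even with uniformly stabilizing gains, no moment of order below $8/3$ suffices (Proposition 2). The proof of Theorem 2 does not depend on these examples.

Several ingredients are borrowed. The regret identity is the standard completion of squares, used in [1]; see also [3]. The lower bound on the Gram matrix starts from the same expansion as [2, Proposition 1]. Regularity of the optimal gain is known in quantitative form [5], [6]. The first counterexample adapts the second moment method for random partitioning [12], and the second uses asymptotic normality in the spirit of [7].

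### B. Organization

Sec. II collects standard facts, Sec. III defines the regret and the algorithm, and Sec. IV gives an exact expression for the regret. Sec. V states the results and Sec. VI concludes. Appendices I–III contain the proof of the regret bound, and Appendices IV–V contain the counterexamples.

### C. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tuple of matrices. The noise and the randomization of the algorithm live on $(\Omega_1,\mu_1)$, and the switching sequence lives on $(\Omega_2,\mu_2)$. The symbols $\mathbb P$ and $\mathbb E$ refer to $\mu=\mu_1\otimes\mu_2$, while $\mathbb E_2$ integrates over $\omega_2$ only. We set
$$[Y]_p=(\mathbb E_2|Y|^p)^{1/p},\qquad \|Y\|_p=(\mathbb E|Y|^p)^{1/p}.$$
Thus $[Y]_p$ is a function of $\omega_1$ whose $L^p(\mu_1)$ norm is $\|Y\|_p$. The positive constants $c,C$ are deterministic and may change from line to line. Constants in almost sure $\mathcal O(\cdot)$ statements may depend on the sample point.

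## II. Background on Markov Jump Linear Systems

The system has a given initial state $(x_1,s_1)$ and dynamics
$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m.$$
The mode $s_t$ is an irreducible aperiodic finite Markov chain with transition matrix $H$ and stationary distribution $\rho$. The noise is i.i.d. with mean zero and covariance $\sigma_w^2I\succ0$. The cost at time $t$ is $c_t=x_t^\top Q_{s_t}x_t+u_t^\top R_{s_t}u_t$, with $Q_s,R_s\succ0$. The parameter $\theta=\{A_s,B_s\}_s$ is unknown.

### A. Stability

For a tuple of matrices $X=\{X_s\}$ and a gain $K=\{K_s\}$, put
$$\bar X_s=\sum_{s'}H_{ss'}X_{s'},\qquad (\mathcal T_KX)_s=(A_s-B_sK_s)^\top\bar X_s(A_s-B_sK_s).$$
The gain $K$ is *stabilizing* if the noiseless closed loop is mean square stable. This holds if and only if $\mathcal T_K$ has spectral radius less than one [10, Theorem 3.9]. Hence the stabilizing gains form an open set. As in [1], a stabilizing gain $\bar L$ is given.

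### B. Optimal control

For a stabilizable system with $Q_s,R_s\succ0$, the coupled Riccati equations
$$P_s=Q_s+L_s^\top R_sL_s+(\mathcal T_LP)_s,\qquad L_s=\Lambda_s^{-1}B_s^\top\bar P_sA_s,\qquad \Lambda_s=R_s+B_s^\top\bar P_sB_s \tag{1}$$
have a unique positive definite solution. Its gain $L=L(\theta)$ is stabilizing, and $u_t=-L_{s_t}x_t$ is optimal [10, Chapter 4 and Appendix A].

**Lemma 1.** *The map $\theta'\mapsto L(\theta')$ is defined and continuously differentiable near $\theta$.*

See Appendix I for the proof.

## III. The learning problem

### A. Regret definition

Let $x_t^*$ and $c_t^*$ be the state and cost under the optimal policy, with the same initial state, noise, and modes. Following [1], the regret is
$$\mathcal R_T(\omega_1)=\mathbb E_2\sum_{t=1}^T(c_t-c_t^*).$$

### B. The certainty equivalence algorithm

Fix an integer $T_0\ge1$ and $\alpha>1$. Episode $k\ge0$ has length $T_k=\lfloor\alpha^kT_0\rfloor$ and occupies $I_k=\{t_k,\dots,t_{k+1}-1\}$, where $t_0=1$. Let $\sigma_k=T_k^{-1/4}$, and let $\xi_t$ be i.i.d. standard Gaussian vectors independent of the noise.

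**Algorithm 1** (from [1])**.** Start with $K^{(0)}=\bar L$. In episode $k$:

1. Apply $u_t=-K^{(k)}_{s_t}x_t+\sigma_k\xi_t$ for $t\in I_k$.
2. For each mode $i$, choose $(\hat F_i,\hat B_i)$ to minimize $\sum_{t\in I_k:\,s_t=i}|x_{t+1}-\hat F_ix_t-\hat B_i\sigma_k\xi_t|^2$. Set $\hat A_i=\hat F_i+\hat B_iK_i^{(k)}$ and $\hat\theta^{(k)}=\{\hat A_i,\hat B_i\}_i$.
3. Set $K^{(k+1)}=L(\hat\theta^{(k)})$.

For definiteness, we take the minimizer of least norm in step 2, and use $\bar L$ in step 3 if the estimated model is not stabilizable. The results do not depend on these conventions.

## IV. An exact expression for regret

Let $v_t=u_t+L_{s_t}x_t$ and $e_t=x_t-x_t^*$. Then
$$e_1=0,\qquad e_{t+1}=(A_{s_t}-B_{s_t}L_{s_t})e_t+B_{s_t}v_t. \tag{2}$$

**Lemma 2.** *For every causal policy,*
$$\mathcal R_T=\sum_{t=1}^T\mathbb E_2\big(v_t^\top\Lambda_{s_t}v_t\big)+2\sum_{t=1}^Tw_t^\top\mathbb E_2\big(\bar P_{s_t}e_{t+1}\big)-\mathbb E_2\big(e_{T+1}^\top P_{s_{T+1}}(e_{T+1}+2x^*_{T+1})\big). \tag{3}$$

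See Appendix I for the proof.

## V. The main results

### A. Asymptotic regret of certainty equivalence

Let $\mathcal A_0$ be the set of $\omega_1$ such that, for almost every $\omega_2$, all the gains of Algorithm 1 are stabilizing. Theorem 4 of [1] claims that $\mathcal R_T\le\mathcal O(\sqrt T\log T)$, $\mu_1$-a.s. on $\mathcal A_0$. We use the uniform version of this set.

**Definition 1.** *The set $\mathcal A_u$ consists of those $\omega_1$ for which some compact set of stabilizing gains, which may depend on $\omega_1$, contains all the gains of Algorithm 1 for almost every $\omega_2$.*

For fixed $\omega_1$ and $k$, the gain $K^{(k)}$ takes finitely many values. So $\mathcal A_u$ omits from $\mathcal A_0$ only the points at which the gains are unbounded or approach the stability boundary as $k\to\infty$. The gains are not assumed to be close to $L$.

**Definition 2.** *Let $\mathcal K$ be a compact set of stabilizing gains that contains $\bar L$ and a neighborhood of $L$. The* safeguarded policy *$\pi_{\mathcal K}$ is Algorithm 1 with every gain outside $\mathcal K$ replaced by $\bar L$.*

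**Theorem 1.** *Suppose $\mathbb E|w_1|^r<\infty$ for some $r>2$. Under $\pi_{\mathcal K}$ there are $p>2$ and $C$, independent of $k$ and $T_0$, such that*
$$\big\|\min\{1,|\hat\theta^{(k)}-\theta|\}\big\|_p\le C\sigma_k. \tag{4}$$
*Consequently, $|\hat\theta^{(k)}-\theta|=\mathcal O\big(T_k^{-1/4}\sqrt{\log T_k}\big)$, $\mu$-a.s.*

This is the identification rate used in [1, Eq. (28)]. See Appendix II for the proof.

**Theorem 2.** *Suppose $\mathbb E|w_1|^{8/3}<\infty$. Then*
$$\mathcal R_T=\mathcal O(\sqrt T\log T)$$

*(a) $\mu_1$-a.s. on $\Omega_1$, for every safeguarded policy;*

*(b) $\mu_1$-a.s. on $\mathcal A_u$, for Algorithm 1.*

Part (b) is the corrected form of [1, Theorem 4]. See Appendix III for the proof.

**Remark 1.** Both $\mathcal A_0$ and $\mathcal A_u$ constrain every possible switching sequence. Positivity of $\mu_1(\mathcal A_0)$ is an assumption in [1], and we do not claim that $\mu_1(\mathcal A_u)>0$ in general. Part (a) needs no such assumption. Moreover, by Lemma 1, a replacement occurs only if $|\hat\theta^{(k)}-\theta|$ exceeds a fixed constant. By (4) and Markov's inequality, Algorithm 1 therefore coincides with $\pi_{\mathcal K}$ forever, except on an event of $\mu$-probability at most $C\sum_k\sigma_k^2\le CT_0^{-1/2}$.

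### B. Necessity of the corrections

Both examples are scalar, with $Q_s=R_s=1$ and $x_1=1$. Both satisfy Assumptions 1–3 of [1].

**Proposition 1.** *Take two modes with $A_s=B_s=0$, standard Gaussian noise, $\bar L=0$, and*
$$H=\begin{pmatrix}1/2&1/2\\ \varepsilon&1-\varepsilon\end{pmatrix}.$$
*For a suitable $\varepsilon>0$ and all $T_0,\alpha$, Algorithm 1 has $\mathcal A_0=\Omega_1$ and $\limsup_T T^{-1}\log\mathcal R_T>0$, $\mu_1$-a.s.*

**Proposition 2.** *Take one mode with $A=B=1$ and $\bar L=L$. Let the noise be symmetric with $\mathbb P(|w_1|>y)=y^{-\beta}$ for $y\ge1$, where $2<\beta<8/3$. If $T_0$ is large, then on a subset of $\mathcal A_u$ of positive measure, Algorithm 1 has*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{T^{2/\beta-1/4}}>0.$$

Note that $2/\beta-1/4>1/2$. Thus, in Theorem 2(b), $\mathcal A_u$ cannot be replaced by $\mathcal A_0$, and $8/3$ cannot be lowered. See Appendices IV and V for the proofs.

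## VI. Conclusion and Future Directions

With uniformly stabilizing gains and $8/3$ noise moments, the regret bound of [1] follows from one moment estimate and a completion of squares. Without the first hypothesis, rare switching sequences can dominate the average. Without the second, one large disturbance just before the horizon can dominate the regret.

The set $\mathcal K$ is only a proof device in Theorem 2(b), but running $\pi_{\mathcal K}$ requires knowing such a set. It would be useful to replace this knowledge by a data-driven safeguard, as [8] does for systems without jumps.

## Appendix I: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* After substituting for $L$, equation (1) reads $P=\Psi(P,\theta)$, with $\Psi$ smooth near the solution. The gain $L$ minimizes $Q_s+K_s^\top R_sK_s+(\mathcal T_KP)_s$ over $K$, so the derivative of $\Psi$ in $P$ is $\mathcal T_L$. Since $I-\mathcal T_L$ is invertible, the implicit function theorem gives a smooth symmetric solution $P(\theta')$ near $\theta$. By continuity, it is positive definite and its gain stabilizes $\theta'$. That gain is therefore $L(\theta')$. ∎

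*Proof of Lemma 2.* Put $a_t=A_{s_t}x_t+B_{s_t}u_t$ and $J_t=\mathbb E_2(x_t^\top P_{s_t}x_t)$. Completing the square with (1) gives
$$c_t+a_t^\top\bar P_{s_t}a_t=x_t^\top P_{s_t}x_t+v_t^\top\Lambda_{s_t}v_t.$$
For fixed $\omega_1$, the state $x_{t+1}=a_t+w_t$ is a function of $s_{1:t}$. Hence $J_{t+1}=\mathbb E_2(x_{t+1}^\top\bar P_{s_t}x_{t+1})$, and
$$\mathbb E_2c_t=J_t-J_{t+1}+\mathbb E_2\big(v_t^\top\Lambda_{s_t}v_t+2w_t^\top\bar P_{s_t}a_t+w_t^\top\bar P_{s_t}w_t\big).$$
Subtract the same identity for the optimal policy, where $v_t^*=0$ and $a_t-a_t^*=e_{t+1}$, and sum over $t$. ∎

## Appendix II: Proof of Theorem 1

We use two general facts, valid for $p>2$. First, Burkholder's inequality [11, Theorem 3.2], applied entrywise and followed by Minkowski's inequality, gives for martingale differences $d_t$
$$\Big\|\sum_td_t\Big\|_p^2\le C\sum_t\|d_t\|_p^2. \tag{5}$$
Second,
$$\sup_k\|Y_k\|_p<\infty\quad\Longrightarrow\quad |Y_k|=\mathcal O(\sqrt k)\ \ \mu\text{-a.s.}\quad\text{and}\quad[Y_k]_p=\mathcal O(\sqrt k)\ \ \mu_1\text{-a.s.} \tag{6}$$
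Indeed, $\sum_{k\ge1}k^{-p/2}|Y_k|^p$ and $\sum_{k\ge1}k^{-p/2}[Y_k]_p^p$ have the same finite expectation.

### A. Stability in $L^p$

**Lemma 3.** *There are $p\in(2,\min\{r,4\}]$, $\lambda\in(0,1)$, and $C$ with the following property. Fix $\omega_1$, and suppose*
$$y_{j+1}=(A_{s_j}-B_{s_j}K_{s_j})y_j+b_j,\qquad\tau\le j<t,$$
*where $K\in\mathcal K$ and $y_\tau$ are functions of $s_{1:\tau}$, and $b_j$ is a function of $s_{1:j}$. Then*
$$[y_t]_p\le C\lambda^{t-\tau}[y_\tau]_p+C\sum_{j=\tau}^{t-1}\lambda^{t-j}[b_j]_p.$$

*Proof.* By compactness, the spectral radii of $\mathcal T_K$, $K\in\mathcal K$, are all smaller than some $\gamma<1$. Cauchy's formula for the resolvent on the circle of radius $\gamma$ gives $|\mathcal T_K^\ell I|\le C\gamma^\ell$ uniformly on $\mathcal K$.

For $\tau\le j\le t$, let $\Phi_j$ be the product of the closed-loop matrices at times $j,\dots,t-1$. By the Markov property,
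$$\mathbb E_2\big(|\Phi_j|^2\mid s_{1:j}\big)=\operatorname{Tr}(\mathcal T_K^{t-j}I)_{s_j}\le C\gamma^{t-j}.$$
Also $|\Phi_j|\le CM^{t-j}$ for a constant $M$. Choose $p>2$ so close to $2$ that $\lambda^p:=\gamma M^{p-2}<1$. Then $\mathbb E_2(|\Phi_j|^p\mid s_{1:j})\le C\lambda^{p(t-j)}$. Now apply Minkowski's inequality to $y_t=\Phi_\tau y_\tau+\sum_j\Phi_{j+1}b_j$. ∎

Fix this $p$ and $\lambda$, and define
$$g_t=\sum_{j=1}^t\lambda^{t-j}(|w_j|+|\xi_j|),$$
so that $\|g_t\|_p\le C$. Let $Z$ be a scalar function of $\omega_1$ and $s_{1:t_k}$. Lemma 3, applied to $Zx_t$ and to $x_t^*$, gives
$$[Zx_t]_p\le C\lambda^{t-t_k}[Zx_{t_k}]_p+C[Z]_p\,g_t\quad(t_k\le t\le t_{k+1}),\qquad [x_t^*]_p\le C(1+g_t). \tag{7}$$
Taking $Z=1$ and $L^p(\mu_1)$ norms yields $\|x_{t_{k+1}}\|_p\le C\lambda^{T_k}\|x_{t_k}\|_p+C$. Since $T_k\ge\lfloor\alpha^k\rfloor$, the coefficient $C\lambda^{T_k}$ is at most $1/2$ beyond an index independent of $T_0$. So $\|x_{t_k}\|_p$ is bounded, and (7) gives
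$$\sup_t\big(\|x_t\|_p+\|x_t^*\|_p\big)\le C. \tag{8}$$

### B. The least squares error

Fix an episode $k$ and a mode $i$. Write $N=T_k$, $\chi_t=\mathbf 1\{s_t=i\}$, and $F_i=A_i-B_iK_i^{(k)}$. Let $z_t$ be the column vector $(x_t,\xi_t)$, and set
$$V=\sum_{t\in I_k}\chi_tz_tz_t^\top,\qquad S=\sum_{t\in I_k}\chi_tw_tz_t^\top.$$
The normal equations are
$$\big(\hat F_i-F_i,\ \ \sigma_k(\hat B_i-B_i)\big)\,V=S. \tag{9}$$
Let $\mathcal G_t$ be generated by the whole switching sequence, $w_{1:t-1}$, and $\xi_{1:t}$. Then $\chi_tz_t$ is $\mathcal G_t$-measurable and $w_t$ is independent of $\mathcal G_t$. By (5) and (8),
$$\|S\|_p\le C\sqrt N. \tag{10}$$

To bound $V$ from below, we may discard the term $t=1$ if it is present. For $t\ge2$, write $z_t=m_t+\eta_t$, where $\eta_t=(w_{t-1},\xi_t)$ is independent of $\mathcal G_{t-1}$ and $m_t$ is $\mathcal G_{t-1}$-measurable. Choose $b$ so large that $\Gamma_t=\eta_t\eta_t^\top\mathbf 1\{|\eta_t|\le b\}$ has mean $\Gamma\succ0$. Then
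$$z_tz_t^\top\succeq\Gamma+D_t,\qquad D_t=\Gamma_t-\Gamma+m_t\eta_t^\top+\eta_tm_t^\top.$$
The $D_t$ are martingale differences, and $\mathbb E|D_t|^2\le C$ by (8) and independence. Summing gives
$$V\succeq\rho_iN\Gamma+W,\qquad W=\sum_t\chi_tD_t+\Big(\sum_t\chi_t-\rho_iN\Big)\Gamma.$$
Both terms of $W$ have second moment at most $CN$: the first by orthogonality, and the second because $H^\ell$ converges geometrically. By Chebyshev's inequality,
$$\mathbb P(V\succeq cNI)\ge1-C/N. \tag{11}$$

We have $\hat A_i-A_i=(\hat F_i-F_i)+(\hat B_i-B_i)K_i^{(k)}$, and the gains are bounded. So on the event in (11), equation (9) gives $|\hat\theta^{(k)}_i-\theta_i|\le C|S|/(\sigma_kN)$. Summing over the modes and using (10) and $p\le4$,
$$\big\|\min\{1,|\hat\theta^{(k)}-\theta|\}\big\|_p\le\frac{C}{\sigma_k\sqrt N}+CN^{-1/p}\le C\sigma_k.$$
This is (4). The almost sure rate follows from (6). ∎

## Appendix III: Proof of Theorem 2

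*Part (a).* Let $\Delta_k=|K^{(k)}-L|$. By Lemma 1 and the boundedness of $\mathcal K$,
$$\Delta_k\le C\min\{1,|\hat\theta^{(k-1)}-\theta|\}\qquad(k\ge1).$$
Thus $\|\Delta_k\|_p\le C\sigma_k$ by (4). By (6) and (8), $\mu_1$-a.s.,
$$[\Delta_k]_p=\mathcal O(\sigma_k\sqrt k),\qquad[x_{t_k}]_p=\mathcal O(\sqrt k).$$
For $t\in I_k$ we have $|v_t|\le\sigma_k|\xi_t|+\Delta_k|x_t|$. Apply (7) with $Z=\Delta_k$, using $\Delta_k\le C$ in its first term. We obtain, $\mu_1$-a.s. and uniformly in $t\in I_k$,
$$[v_t]_p=\mathcal O\big(\sqrt k\,(\lambda^{t-t_k}+\sigma_kg_t)\big). \tag{12}$$

We also have, $\mu_1$-a.s.,
$$\sum_{t\le T}g_t^2\le C\sum_{t\le T}(|w_t|+|\xi_t|)^2=\mathcal O(T),\qquad g_t=\mathcal O(t^{3/8}). \tag{13}$$
The first bound follows from Cauchy–Schwarz and the strong law of large numbers. The second follows from the Borel–Cantelli lemma, because $\sum_t\mathbb P(|w_t|+|\xi_t|>t^{3/8})<\infty$. We now bound the three terms of (3), noting that $t_k$, $t_{k+1}$, and $T_k$ are all of order $\alpha^k$.

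*First term.* By (12) and (13), episode $k$ contributes $\mathcal O\big(k(1+\sigma_k^2T_k)\big)=\mathcal O(k\sqrt{T_k})$. The episodes that start by time $T$ therefore contribute $\mathcal O(\sqrt T\log T)$ in total.

*Second term.* The vector $y_t=\mathbb E_2(\bar P_{s_t}e_{t+1})$ depends only on $w_{1:t-1}$ and $\xi_{1:t}$ by (2), and it is bounded in $L^2$ by (8). So $\sum_{t\ge2}w_t^\top y_t/(\sqrt t\log t)$ is an $L^2$-bounded martingale and converges almost surely. By Kronecker's lemma, the second term is $o(\sqrt T\log T)$. This step needs only a moment of some order $r>2$.

*Third term.* By (12) and (13), $[v_t]_p=\mathcal O(t^{1/8}\sqrt{\log t})$. Lemma 3 applied to (2) gives the same bound for $[e_t]_p$. By (7), $[x_t^*]_p=\mathcal O(t^{3/8})$. By Cauchy–Schwarz, the third term is $\mathcal O(\sqrt{T\log T})$. This proves (a).

*Part (b).* The stabilizing gains form an open set. So there are sets $\mathcal K_1,\mathcal K_2,\dots$ as in Definition 2 such that every compact set of stabilizing gains lies in one of them. If $\omega_1\in\mathcal A_u$, then for some $j$ all the gains of Algorithm 1 lie in $\mathcal K_j$ for almost every $\omega_2$. By induction on the episodes, Algorithm 1 and $\pi_{\mathcal K_j}$ then have the same trajectories, and hence the same regret at $\omega_1$. Apply (a) to these countably many policies. ∎

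## Appendix IV: Proof of Proposition 1

Here $x_{t+1}=w_t$ under every policy, every gain is stabilizing, and $L=0$. Thus $\mathcal A_0=\Omega_1$ and $\mathcal R_T=\mathbb E_2\sum_{t\le T}u_t^2$. We find a switching sequence on which mode 1 appears unstable and almost uncontrollable. The resulting input is large enough to outweigh the probability of that sequence.

*Step 1: The estimates.* Fix an episode $k$, a switching sequence, and a mode. Let $X,W,\Xi,U\in\mathbb R^{I_k}$ list $x_t,w_t,\xi_t,u_t$ at the visits to that mode, with zeros elsewhere. If there are at least two visits, put
$$f=W^\top X/|X|^2,\qquad\zeta=W-fX,\qquad D=\operatorname{dist}(\Xi,\mathbb RX).$$
Almost surely $\zeta\ne0$ and $D>0$, and the normal equations give
$$\hat B=\frac{\zeta^\top\Xi}{\sigma_kD^2}\ne0,\qquad f=\hat A+\hat B\,\frac{U^\top X}{|X|^2}. \tag{14}$$
The least norm solution has $\hat B\neq0$ a.s. after one visit, and $\hat A=\hat B=0$ after none. So almost surely every estimated model is stabilizable, and the default gain is never used.

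*Step 2: Candidate sequences.* Write $N=T_k$ and $\tau=t_{k+1}$. Cut $I_k$ into consecutive triples, ignoring any remainder. Call $(t,t+1,t+2)$ *marked* if $(w_t,w_{t+1},w_{t+2})$ is within $0.01$ of $(1,1,5)$ in each coordinate. Let $4\delta$ be the probability of this event. By Chebyshev's inequality and Borel–Cantelli, almost surely every late episode has at least $\delta N$ marked triples.

Fix an integer $q\ge6$ such that
$$\gamma:=\frac{\delta\log4}{q}-\frac{32}{q^2}>0,$$
and set $\varepsilon=16/q^2$. Let $j=\lfloor\delta N/q\rfloor$, and split the first $jq$ marked triples into $j$ groups of size $q$. A *selection* picks one triple from each group, so there are $M=q^j$ selections. Each selection prescribes mode 1 at the last two times of every picked triple, and mode 2 elsewhere in $I_k$.

From now on, the quantities of Step 1 refer to mode 1. At its $2j$ visits, the pairs $(x_t,w_t)$ are alternately within $0.01$ of $(1,1)$ and $(1,5)$. Hence $2.9\le f\le3.2$, and $1\le|\zeta_t|\le3$ at every visit.

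*Step 3: Some selection makes $\zeta^\top\Xi$ very small.* Condition on the noise $w$. For each selection, $Z=\zeta^\top\Xi/|\zeta|$ is standard Gaussian. Let $Y$ count the selections with $|Z|\le1/M$. Then $2/5\le\mathbb E(Y\mid w)\le1$.

Suppose two selections differ in $h\ge1$ groups. At least a fraction $h/(9j)$ of $|\zeta|^2$ for one lies outside the support of the other. So their correlation $\varrho$ satisfies $1-\varrho^2\ge h/(9j)$, and both are counted with probability at most
$$\frac{(2/M)^2}{2\pi\sqrt{1-\varrho^2}}\le\frac{4j}{M^2(h+1)}.$$
For a uniformly random pair of selections, $h$ is binomial with parameters $j$ and $1-1/q$. The mean of $1/(h+1)$ is then at most $1/((j+1)(1-1/q))\le2/j$. It follows that $\mathbb E(Y^2\mid w)\le1+8$, and so
$$\mathbb P(Y\ge1\mid w)\ge(2/5)^2/9.$$
Given $w$, these events are independent across episodes. Almost surely, therefore, infinitely many episodes have a selection with $|Z|\le1/M$.

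*Step 4: That selection is costly.* By Borel–Cantelli, any sequence of standard Gaussians $G_t$ satisfies $t^{-2}\le|G_t|\le t$ eventually. Apply this to $w_t$, to $\xi_t$, and to
$$G_t=\frac{w_{t+1}\xi_{t+1}-w_t\xi_{t+2}}{\sqrt{w_t^2+w_{t+1}^2}}.$$
If a picked triple starts at $t$, then $D\ge|G_t|\ge\tau^{-2}$. Also $|\zeta|\le3\sqrt\tau$ and $\sigma_k^{-1}\le\tau^{1/4}$. So (14) gives $|\hat B|\le\tau^5/M$ for large $k$.

The next gain $K'=K_1^{(k+1)}$ stabilizes the estimated model. Since $H_{11}=1/2$, this forces $|\hat A-\hat BK'|<\sqrt2$. By (14) and $|X|\ge1$,
$$2.9\le f\le\sqrt2+|\hat B|\,(|K'|+|U|).$$
Hence $|K'|+|U|\ge M\tau^{-5}$. If also $s_\tau=1$, then $u_\tau=-K'w_{\tau-1}+\sigma_{k+1}\xi_\tau$, so $|K'|\le\tau^2(|u_\tau|+\tau)$. Since $M$ grows exponentially in $\tau$, for large $k$ we get
$$\sum_{t\le\tau}u_t^2\ge|U|^2+u_\tau^2\ge M^2\tau^{-15},$$
whatever the modes before episode $k$ were.

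*Step 5: Averaging.* Given any earlier modes, the chain follows the selection and then has $s_\tau=1$ with probability at least $\frac\varepsilon2(\varepsilon/4)^j(1-\varepsilon)^N$. Now $M^2(\varepsilon/4)^j=4^j$ and $1-\varepsilon\ge e^{-2\varepsilon}$. Therefore, almost surely for infinitely many $k$,
$$\mathcal R_\tau\ge\frac\varepsilon2\,\tau^{-15}\,4^je^{-32N/q^2}\ge\frac\varepsilon8\,\tau^{-15}e^{\gamma N}.$$
Since $N\ge c\tau$, the claim follows. ∎

## Appendix V: Proof of Proposition 2

Here $L=(\sqrt5-1)/2$. Take $\mathcal K=[1/2,1]$. We show that $\pi_{\mathcal K}$ satisfies the lower bound with a positive probability that does not depend on $T_0$. By Remark 1, for large $T_0$ this event meets, in positive measure, the event that no gain is replaced. The latter event lies in $\mathcal A_u$, and on it $\pi_{\mathcal K}$ is Algorithm 1, so this suffices. Below, $\mathcal O_{\mathbb P}$ and $o_{\mathbb P}$ denote orders in probability.

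*Step 1: The gain error is of order $\sigma_k$.* By (9)–(11), $\hat F-F=\mathcal O_{\mathbb P}(T_k^{-1/2})$. The second column of (9), with sums over $I_k$, is
$$(\hat F-F)\sum x_t\xi_t+\sigma_k(\hat B-1)\sum\xi_t^2=\sum w_t\xi_t.$$
By (8) and orthogonality, $\sum x_t\xi_t=\mathcal O_{\mathbb P}(\sqrt{T_k})$. The central limit theorem then shows that $(\hat B-1)/\sigma_k$ converges in law to $\mathcal N(0,\sigma_w^2)$. Since $K^{(k)}\to L$ by Theorem 1, we also have $\hat A-1=L(\hat B-1)+o_{\mathbb P}(\sigma_k)$. By Lemma 1,
$$(K^{(k+1)}-L)/\sigma_k\ \longrightarrow\ \mathcal N(0,\kappa^2\sigma_w^2)\quad\text{in law},$$
where $\kappa$ is the derivative of the optimal gain at $(1,1)$ in the direction $(L,1)$.

We check that $\kappa\ne0$. By (1), the optimal gain $\ell$ of a scalar system $(a,b)$ satisfies
$$\ell(1-f^2)=bf(1+\ell^2),\qquad f=a-b\ell.$$
If $\kappa=0$, then $f$ also has derivative zero in the direction $(L,1)$. Differentiating the identity would give $0=(1-L)(1+L^2)$, which is false. Hence
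$$\liminf_k\mathbb P(K^{(k)}-L\ge\sigma_k)\ge c_0>0,$$
with $c_0$ independent of $T_0$.

*Step 2: A large disturbance.* Call $t$ a *peak* of episode $k$ if $t,t+1\in I_k$ and $|w_t|>T_k^{1/\beta}$. The existence of a peak is independent of $K^{(k)}$, and its probability tends to $1-e^{-1}$. By the reverse Fatou lemma, with probability at least $c_0(1-e^{-1})$, infinitely many episodes have both a peak and $K^{(k)}-L\ge\sigma_k$.

The variable
$$Y_t=|x_{t+1}-w_t|+|x_{t+1}^*-w_t|+|w_{t+1}|+|\xi_{t+1}|$$
is independent of $w_t$ and bounded in $L^2$. So the probability that some peak of episode $k$ has $Y_t>k$ is at most $C/k^2$. By Borel–Cantelli, almost surely all late peaks satisfy
$$x_{t+2}^*=(1-L)w_t+\mathcal O(k),\qquad x_{t+2}=(1-K^{(k)})w_t+\mathcal O(k).$$

Take such a peak in an episode with $K^{(k)}-L\ge\sigma_k$, and put $T=t+1$. Since $K^{(k)}\le1$ and $\sigma_k|w_t|\ge T_k^{1/8}$, for large $k$ the third term of (3) is
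$$P\big((x_{T+1}^*)^2-x_{T+1}^2\big)\ge P(1-L)\sigma_kw_t^2-\mathcal O(k|w_t|)\ge c\,T^{2/\beta-1/4}.$$
The first term of (3) is nonnegative, and the second is $o(\sqrt T\log T)$ by Appendix III. This proves the claim. ∎
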